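\documentclass[a4paper]{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Lasso with normalized and weakly correlated data]{Complexity of Lasso with Normalized and Weakly Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the lasso with $p\ge2$ linearly independent normalized predictors whose pairwise correlations are at most $\mu$ in absolute value. For $p^{-1/2}\le\mu\le1$, we prove that the maximal number of segments of a lasso solution is $3^{p-\Theta(1/\mu^2)}$, and that the maximal number of open orthants it meets is $2^{p-\Theta(1/\mu^2)}$, with absolute implied constants. Thus the upper bounds of Dragovi\'c and Gaji\'c for normalized data can be improved by at most a factor independent of $p$, even if all correlations are required to lie below an arbitrarily small fixed number. They can be improved by an unbounded factor as soon as $\mu\to0$. We also show that without normalization no positive bound on the correlations lowers the worst case $(3^p+1)/2$. The lower bound comes from a construction in which the predictors spread into more and more directions at a summable cost. The upper bound rests on a reverse triangle inequality along the solution and on the combinatorics of dense sets of binary words.
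\end{abstract}

\maketitle

\section{Introduction}

We study how much normalization of the predictors can lower the worst-case complexity of the lasso. In statistical terms, the answer is that the gain is governed by the largest correlation between two predictors, and that it stays bounded when this correlation is fixed and the number of predictors grows. In geometric terms, we count the faces of a parallelotope, circumscribed about a sphere, that are met by the metric projection of a ray.

The lasso was introduced by Tibshirani \cite{Tib}. When the penalty varies, its solution traces a polygonal chain in $\mathbb R^p$. Mairal and Yu \cite{MY} proved that this chain has at most $(3^p+1)/2$ segments and meets at most $2^{p-1}$ open orthants, and that both numbers are attained. The columns in their example have very different lengths, whereas in practice the predictors are usually normalized.

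Dragovi\'c and Gaji\'c \cite{DG} discovered that normalization restricts the chain. They bounded the number of orthants by the maximal number $h_{p,2}$ of binary words of length $p$ that pairwise agree in at least two places. They bounded the number of segments by an explicit sum $\hat N(p)$, and asked for the sharp bound. Their formulas give $h_{p,2}\sim2^{p-1}$ and $\hat N(p)\sim3^p/2$. It is natural to expect a much larger gain if nearly identical predictors are excluded as well.

Small correlations are known to simplify the lasso. Let $\mu$ bound their absolute values, for normalized data. Donoho and Tsaig \cite{DT} showed that the path ends after $k$ steps if the response is a combination of $k\le(1+1/\mu)/2$ predictors. Duan et al.\ \cite{Du} showed that, for any response, no predictor ever leaves the model if $\mu\le1/(2p-3)$. Polynomial bounds also hold for randomly perturbed designs \cite{LS,Sh}. These results do not address the worst case for larger $\mu$.

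Denote by $N_\mu(p)$ the maximal number of segments, and by $V_\mu(p)$ the maximal number of open orthants, for normalized data of full rank with all correlations in $[-\mu,\mu]$. Our main result, Theorem \ref{th:main}, gives absolute constants $c,C>0$ such that for $p\ge2$ and $p^{-1/2}\le\mu\le1$,
$$
3^{p-C/\mu^2}\le N_\mu(p)\le3^{p-c/\mu^2},\qquad
2^{p-C/\mu^2}\le V_\mu(p)\le2^{p-c/\mu^2}.
$$
For example, with all correlations at most $0.01$ in absolute value, one lasso solution can still pass through a fixed positive proportion of all $3^p$ sign vectors. The growth rate $3$ survives exactly when $\mu\sqrt p\to\infty$.

The main difficulty on both sides is to avoid a term $\log p$ in the exponent. A simple way to obtain weakly correlated unit predictors is to place them near a spherical code, and to keep a spanning set of them in the model with fixed signs. For fixed $\mu<1$, the code has dimension at least of order $\log p$, and a power of $p$ is lost. We fix the signs of only $O(1/\mu^2)$ predictors. Each further dimension is opened by a block of predictors that takes almost all of its sign vectors. The folding used in the blocks goes back to Klee and Minty \cite{KM}, and related ideas underlie \cite{GJM,MY}. Our examples are very ill conditioned, and our constants $c$ and $C$ are far apart. In particular, we do not find the exact value of $N_1(p)$ asked for in \cite{DG}.

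Section \ref{sec:geom} fixes the notation and proves the reverse triangle inequality. Section \ref{sec:fold} describes the folding and applies it to nonnormalized data. The lower bound is proved in Section \ref{sec:constr}. Section \ref{sec:comb} collects combinatorial tools, which we use in Section \ref{sec:max} to bound the number of orthants. Section \ref{sec:total} treats the total complexity and ends with some questions.

\section{Lasso solutions and their geometry}\label{sec:geom}

\subsection{Basic notions}

The lasso minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$ for $\lambda>0$. Put $K=X^TX$ and $b=X^Ty$. We always assume full rank, so that $K$ is positive definite. Every such pair $(K,b)$ comes from some centered data. The data are \emph{normalized} if $K_{jj}=1$ for all $j$.

With the \emph{time} $t=1/\lambda$ and $\gamma=t\beta$, the solution is characterized by
\begin{equation}\label{eq:kkt}
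K\gamma+s=tb,\qquad s\in[-1,1]^p,\qquad s_j=\sign\gamma_j\ \text{ if }\gamma_j\ne0.
\end{equation}
It is continuous and piecewise linear in $t$. Its \emph{label} is $\sign\gamma\in\{-1,0,1\}^p$. The segments correspond to the labels that persist on an interval of times. As in \cite{MY,DG}, the zero label is counted. The open orthants met by the solution correspond to the labels without zeros.

We say that a pair of vectors $(g,s)$ is \emph{of type} $\sigma$ if
\begin{align}
s_k&=\sigma_k\ \text{ when }\sigma_k\ne0,& g_k&=0\ \text{ when }\sigma_k=0,\label{eq:eq}\\
\sigma_kg_k&>0\ \text{ when }\sigma_k\ne0,& |s_k|&<1\ \text{ when }\sigma_k=0.\label{eq:ineq}
\end{align}
If a pair $(\gamma,s)$ of type $\sigma$ satisfies $K\gamma+s=tb$ for some $t>0$, then by continuity $\sigma$ is the label of a segment.

\subsection{A reverse triangle inequality}

Let $P$ be a nonempty closed convex set, and let $u(t)$ be its nearest point to $ty$. Define
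$$
d(t,t')=(t'-t)\langle y,u(t')-u(t)\rangle-\|u(t')-u(t)\|^2.
$$
This is the scalar product of the increments of $u$ and of the outer normal $ty-u$. Hence $d\ge0$. The following is a form of the reverse triangle inequality of Minkowski space.

\begin{lem}\label{lem:rev}
If $t_1<t_2<t_3$, then $\sqrt{d(t_1,t_3)}\ge\sqrt{d(t_1,t_2)}+\sqrt{d(t_2,t_3)}$. In particular, $d$ does not decrease when the interval is enlarged.
\end{lem}

\begin{proof}
Put $\theta=(t_2-t_1)/(t_3-t_1)$, $v=u(t_2)-u(t_1)$ and $w=u(t_3)-u(t_2)$. Then
$$
\frac{d(t_1,t_2)}\theta+\frac{d(t_2,t_3)}{1-\theta}
=(t_3-t_1)\langle y,v+w\rangle-\frac{\|v\|^2}\theta-\frac{\|w\|^2}{1-\theta}.
$$
By the Cauchy--Schwarz inequality, the right side is at most $d(t_1,t_3)$, and the left side is at least $\big(\sqrt{d(t_1,t_2)}+\sqrt{d(t_2,t_3)}\big)^2$.
\end{proof}

For the lasso we use the standard dual picture \cite{OPT}. We may take $X=K^{1/2}$ and $y=X^{-1}b$. Then \eqref{eq:kkt} says that $u=X^{-1}s$ is the nearest point to $ty$ in the parallelotope $P=X^{-1}[-1,1]^p$, with $ty-u=X\gamma$. Thus $d=\langle\gamma'-\gamma,s'-s\rangle$. If the labels at $t$ and $t'$ have no zeros, then
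\begin{equation}\label{eq:d}
d(t,t')=2\sum_{j:\,s_j\ne s_j'}\big(|\gamma_j|+|\gamma_j'|\big).
\end{equation}

\section{Folding and nonnormalized data}\label{sec:fold}

Fix $0<\kappa\le1/16$ and put $\rho=1+4\kappa$, $B=\rho(1-\kappa)$ and $\omega=2B/\kappa$. Note that $B\ge1+2\kappa$. Given offsets $o_1,\dots,o_m\in[-\kappa,\kappa]$ and a real number $z_1$, define recursively
\begin{equation}\label{eq:fold}
s_k+g_k=z_k+o_k,\qquad z_{k+1}=\rho(z_k-\omega g_k),\qquad k=1,\dots,m,
\end{equation}
where $s_k$ is the point of $[-1,1]$ nearest to $z_k+o_k$. Observe that $z_k-\rho^{k-1}z_1$ is a linear form in $g_1,\dots,g_{k-1}$ which does not depend on the offsets.

\begin{lem}\label{lem:fold}
For every $\sigma\in\{-1,0,1\}^m$ there is a closed interval $I_\sigma$ of values of $z_1$ with the following properties. On $I_\sigma$, all $z_k$ are affine functions of $z_1$ with $|z_k|\le B$, and $z_{m+1}$ takes all values in $[-B,B]$. In the interior of $I_\sigma$, the pair $(g,s)$ is of type $\sigma$.
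\end{lem}

\begin{proof}
The points $-B<-1-o_k<1-o_k<B$ cut $[-B,B]$ into three intervals, which correspond to $\sigma_k=-1,0,1$. The map $z_k\mapsto z_{k+1}$ is affine on each of them. Its values at the four points are, in order, $\ge B$, $\le-B$, $\ge B$ and $\le-B$. Indeed, $g_k=0$ at the two inner points, and $|g_k|\ge\kappa$ at the two outer ones. So the image of each interval contains $[-B,B]$. We obtain $I_\sigma$ by pulling back $[-B,B]$ along the branches prescribed by $\sigma$.
\end{proof}

Triangular systems such as \eqref{eq:fold} are limits of lasso problems. For a lower triangular matrix $L$ with unit diagonal, put
\begin{equation}\label{eq:Ke}
\Lambda=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^p),\qquad K_\varepsilon=L\Lambda^{-1}L^T.
\end{equation}
The matrix $K_\varepsilon$ is positive definite. As $\varepsilon\to0$, we have $\Lambda^{-1}L^T\Lambda\to I$, and
\begin{equation}\label{eq:lim}
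K_\varepsilon\Lambda\to L,\qquad (K_\varepsilon)_{jk}=O(\varepsilon^{-\min(j,k)}),\qquad (K_\varepsilon)_{kk}\ge\varepsilon^{-k}.
\end{equation}

\begin{prop}\label{prop:non}
Let $\mu>0$. Under either one of the following restrictions, there are data whose lasso solution has $(3^p+1)/2$ segments and meets $2^{p-1}$ open orthants:
\begin{itemize}
\item[(a)] all correlations lie in $[-\mu,\mu]$;
\item[(b)] the lengths of any two columns differ by a factor of at most $1+\mu$.
\end{itemize}
\end{prop}

\begin{proof}
Take $m=p$, zero offsets and $z_1=t$. Then \eqref{eq:fold} reads $Lg+s=tb$, with $b_k=\rho^{k-1}$. For each $\sigma$, fix $t\ne0$ in the interior of $I_\sigma$. Together with \eqref{eq:eq}, this is a nonsingular triangular system for $(g,s)$. So for small $\varepsilon$ it still has a solution of type $\sigma$ when $L$ is replaced by $K_\varepsilon\Lambda$. Put $\gamma=\Lambda g$, and change all signs if $t<0$. We see that $\sigma$ or $-\sigma$ labels a segment for $(K_\varepsilon,b)$. Hence the bounds of \cite{MY} are attained. By \eqref{eq:lim}, the correlations tend to zero, which gives (a).

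Now replace $K_\varepsilon$ by $K_\varepsilon+Rbb^T$ with $R>0$. A solution $(\gamma,s)$ at time $t$ becomes a solution at time $t+R\langle b,\gamma\rangle$. This time is positive, since $t\langle b,\gamma\rangle=\langle K_\varepsilon\gamma,\gamma\rangle+\|\gamma\|_1$. As $R\to\infty$, the largest ratio of column lengths tends to $\rho^{p-1}$. A small $\kappa$ gives (b).
\end{proof}

\section{Construction of normalized data}\label{sec:constr}

\subsection{Limit systems}

Let $\zeta_1,\dots,\zeta_p$ be unit vectors, and let $E_n$ be the span of the first $n$ of them. We call $k$ a \emph{pivot} if $\zeta_k\notin E_{k-1}$. A \emph{limit system} over these vectors has unknowns $t\in\mathbb R$, $g,s\in\mathbb R^p$, $\nu\in E_p$, and equations
\begin{align}
s_k+g_k&=\langle\zeta_k,\nu\rangle+\ell_k(t,g_1,\dots,g_{k-1})&&\text{for all }k,\label{eq:A}\\
g_k&=\ell_k'(t,g_1,\dots,g_{k-1})&&\text{for all pivots }k.\label{eq:B}
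\end{align}
Here $\ell_k$ and $\ell_k'$ are arbitrary linear forms. After \eqref{eq:eq} is added, there is one more unknown than there are equations. We call a label $\sigma$ \emph{regular} if the equations \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:eq} are linearly independent and have a solution that satisfies \eqref{eq:ineq} and $t>0$.

\begin{prop}\label{prop:real}
For every limit system there are normalized data $(K,b)$, with $K$ arbitrarily close to the Gram matrix of $\zeta_1,\dots,\zeta_p$, such that every regular label is the label of a segment.
\end{prop}

\begin{proof}
The Gram--Schmidt process gives an orthonormal basis of $E_p$ indexed by the pivots. Let $Z$ be the matrix whose columns are the $\zeta_j$ in this basis. Then $Z_{kj}=0$ for $j<k$, and $Z_{kk}\ne0$. Equations \eqref{eq:A} read $s+Lg=Z^T\nu+tb^0$, where $L$ is lower triangular with unit diagonal. Write $\ell_k'=a_{k0}t+\sum_{j<k}a_{kj}g_j$. Take $\Lambda$ and $K_\varepsilon$ from \eqref{eq:Ke}, and put $\eta=\varepsilon^{p+1}$ and $c_k=Z_{kk}\varepsilon^ka_{k0}$.

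Replace each zero entry $Z_{kj}$ with $j<k$ by $-Z_{kk}\varepsilon^{k-j}a_{kj}$. Then rescale the $j$-th column to squared length $1-\eta(K_\varepsilon)_{jj}$. Call the resulting matrix $\tilde Z$. As $\varepsilon\to0$, the scaling factors tend to $1$ and $\tilde Z\to Z$. Consider the system
\begin{equation}\label{eq:pert}
s+K_\varepsilon\Lambda g=\tilde Z^T\nu+tb^0,\qquad \tilde Z\Lambda g+\eta\nu=tc.
\end{equation}
The coefficients of the first group tend to those of \eqref{eq:A}. The $k$-th equation of the second group, divided by $Z_{kk}\varepsilon^k$, tends to \eqref{eq:B}. A linear system of full row rank has a solution near any given one after a small perturbation. So for small $\varepsilon$ and every regular $\sigma$, system \eqref{eq:pert} has a solution of type $\sigma$ with $t>0$.

Put $\gamma=\Lambda g/\eta$. Eliminating $\nu$ gives $K\gamma+s=tb$, where
$$
K=\tilde Z^T\tilde Z+\eta K_\varepsilon,\qquad b=b^0+\tilde Z^Tc/\eta.
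$$
The matrix $K$ is positive definite, has unit diagonal, and tends to $Z^TZ$.
\end{proof}

\subsection{Three rules}

We build limit systems by appending vectors. To $s\in[-1,1]^n$ we assign the label that keeps the entries $\pm1$ and has zeros elsewhere.

\begin{dfn}
A finite set $\Sigma\subset[-1,1]^n$ of \emph{states} with distinct labels is \emph{admissible} over $\zeta_1,\dots,\zeta_n$ if for every $\delta>0$ there are a limit system and a linear form $f(t,g)$ with the following property. For each $s^*\in\Sigma$, the square system formed by \eqref{eq:A}, \eqref{eq:B}, $f=0$, and \eqref{eq:eq} for the label of $s^*$, has a unique solution. This solution satisfies \eqref{eq:ineq}, $t>0$ and $\|s-s^*\|_\infty<\delta$.
\end{dfn}

Subsets of admissible sets are admissible, and the labels of the states are regular.

A \emph{reading} of a vector $v\in E_n$ is a linear form $o(s)=\sum_jw_js_j$ such that $\sum_jw_j\zeta_j=v$. Equations \eqref{eq:A} imply
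$$
\langle v,\nu\rangle=o(s)+\sum_jw_j(g_j-\ell_j).
$$
The last sum is a linear form in $(t,g_1,\dots,g_n)$. So in an equation \eqref{eq:A} with $k>n$ we may replace $\langle v,\nu\rangle$ by $o(s)$, absorbing the difference into $\ell_k$. We do so without further comment.

\begin{lem}[Start]\label{lem:start}
Let $\zeta_1,\dots,\zeta_r$ be linearly independent and $\zeta_{r+1}\in E_r$. There is $s^*\in\{-1,1\}^{r+1}$ such that $\{s^*\}$ is admissible and every vector of $E_r$ has a reading that vanishes at $s^*$.
\end{lem}

\begin{proof}
Let $o$ be the reading of $\zeta_{r+1}$ by the first $r$ vectors, and let $a=o(1,\dots,1)$. Choose $\sigma=\pm1$ with $\sigma\ne a$, and put $s^*=(1,\dots,1,\sigma)$. For $k\le r$ take $\ell_k=0$ and $\ell_k'=t$. Complete the system by
$$
s_{r+1}+g_{r+1}=o(s)+(2\sigma-a)t,\qquad f=g_{r+1}-\sigma t.
$$
These equations force $t=1$ and $g=s^*$, and the first $r$ equations \eqref{eq:A} determine $\nu$. Finally, $s_{r+1}-o(s)$ is a reading of the zero vector that does not vanish at $s^*$. A suitable multiple of it can be added to any reading.
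\end{proof}

\begin{lem}[An old direction]\label{lem:old}
Let $\Sigma$ be admissible, and let $\zeta_{n+1}\in E_n$ be a unit vector with a reading $o$ such that $|o|<1$ on $\Sigma$. Then the states $(s,-1)$, $(s,o(s))$, $(s,1)$, for $s\in\Sigma$, form an admissible set.
\end{lem}

\begin{proof}
Take a limit system and a form $f$ for $\Sigma$, with small $\delta$. For large $R$, add the equation $s_{n+1}+g_{n+1}=o(s)+Rf$, and take $2g_{n+1}-Rf$ as the new form. Introduce an extra unknown $\tau$ by the equation $f=\tau/R$.

As $R\to\infty$, the square system tends to the old one, with $f=0$, followed by
$$
s_{n+1}+g_{n+1}=o(s)+\tau,\qquad 2g_{n+1}=\tau.
$$
This gives $g_{n+1}=s_{n+1}-o(s)$. For each of the three values of $\sigma_{n+1}$ the solution is unique, satisfies \eqref{eq:ineq}, and is close to the required state. These properties persist for large finite $R$.
\end{proof}

The next rule is the main point of the construction. It enlarges the span and loses only an exponentially small proportion of the labels.

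\begin{lem}[A new direction]\label{lem:new}
Let $\Sigma$ be admissible, $m\ge2$, $\kappa=1/(4m^2)$ and $\rho=1+4\kappa$. Let $e\perp E_n$ be a unit vector, let $\theta>0$, and append unit vectors
$$
\zeta_{n+k}=v_k+\theta\rho^{k-1}e,\qquad v_k\in E_n,\qquad k=1,\dots,m.
$$
Suppose that each $v_k$ has a reading $o_k$ with $|o_k|\le\kappa$ on $\Sigma$. Then there is an admissible set with the following property. For each $s\in\Sigma$ and each $\sigma\in\{-1,0,1\}^m$ containing both $1$ and $-1$, it contains an extension of $s$ whose last $m$ entries have label $\sigma$.
\end{lem}

\begin{proof}
Take a limit system and a form $f$ for $\Sigma$, with small $\delta$. We index the new unknowns by $1,\dots,m$. Put $z_1=\theta\langle e,\nu\rangle$. This unknown does not occur in the old equations. By the observation after \eqref{eq:fold}, we can choose the new equations \eqref{eq:A} to be \eqref{eq:fold}, with offsets $o_k(s)$. Only the first new index is a pivot, and for it we take $g_1=Rf$. The new form is
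$$
f'=z_{m+1}-\alpha\sum_{k=1}^mz_k,\qquad \alpha=\frac{\rho^m}{1+\rho+\dots+\rho^{m-1}}.
$$
The choice of $\alpha$ cancels $z_1$, so $f'$ is indeed a linear form in $g$.

As $R\to\infty$, the pivot equation $f=g_1/R$ tends to $f=0$, which determines the old unknowns. The remaining equations are \eqref{eq:fold}, \eqref{eq:eq} for $\sigma$, and $f'=0$. The first two groups express all new unknowns, and hence $f'$, as affine functions of $z_1$.

First let the offsets be their values at a state of $\Sigma$. On $I_\sigma$, one of $z_1,\dots,z_m$ is positive and another is negative. Therefore
$$
\Big|\alpha\sum_{k=1}^mz_k\Big|\le\frac{\rho^m}m(m-1)B\le\exp(1/m)\Big(1-\frac1m\Big)B<B.
$$
Since $z_{m+1}$ takes the values $B$ and $-B$ at the ends of $I_\sigma$, the function $f'$ has opposite signs there. So the remaining equations have a unique solution, and it is of type $\sigma$. These properties persist, and the solution moves only slightly, for small $\delta$ and then large finite $R$.
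\end{proof}

\subsection{The lower bound}

\begin{thm}\label{th:lower}
Let $0<\mu\le1$, and let $q_0$ be the least power of two with $q_0\ge256/\mu$. Then for every $p$,
$$
N_\mu(p)\ge\tfrac12\,3^{p-q_0^2-1},\qquad V_\mu(p)\ge\tfrac12\,2^{p-q_0^2-1}.
$$
\end{thm}

\begin{proof}
We may assume that $p>q_0^2+1$. We use the vectors of DeVore \cite{DV}. For $q=q_0,2q_0,4q_0,\dots$, let $H_q$ be mutually orthogonal spaces, where $H_q$ has an orthonormal basis indexed by $\mathbb F_q^2$. To a polynomial $F$ over $\mathbb F_q$ of degree at most $11$, assign the unit vector
$$
v_F=q^{-1/2}\sum_{x\in\mathbb F_q}e_{(x,F(x))}\in H_q.
$$
Distinct vectors have scalar product in $[0,11/q]$. The polynomials split into $q^{11}$ classes modulo constants, each of size $q$. The sum of the $v_F$ over a class is the same for all classes.

Apply Lemma \ref{lem:start} to a maximal independent set of the $v_F\in H_{q_0}$ together with one more of them. This uses $r+1\le q_0^2+1$ vectors.

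All later vectors and readings are chosen deterministically. To count the states, we draw the later entries of the label independently, with probability $\pi$ for $0$ and $(1-\pi)/2$ for each of $\pm1$. We take $\pi=1/3$ to count segments and $\pi=0$ to count orthants. A label survives as long as it belongs to a state of the current admissible set.

The construction runs in stages $q=q_0,2q_0,\dots$. At the start of stage $q$ we require:
\begin{equation}\label{eq:inv}
\text{each $v_F\in H_q$ has a reading $o_F$ with $|o_F|\le1/(4q^2)$ on all states.}
\end{equation}
For $q_0$ this follows from Lemma \ref{lem:start}. Put $\theta=q^{-1/2}$. For each of the $4q^2$ basis vectors $e$ of $H_{2q}$ in turn, we perform three steps. They always use classes of polynomials over $\mathbb F_q$ from which no vector has been used before.

\emph{Step 1.} Apply Lemma \ref{lem:new} with $m=q$. The vectors $v_k$ are the $v_F$ of one class, shortened so that the appended vectors have length one. The hypothesis holds by \eqref{eq:inv}. The label is lost with probability at most $2(2/3)^q$. Afterwards, $o^*=s_{n+1}-o_1$ is a reading of $\theta e$ with $|o^*|\le1+1/(4q^2)$.

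\emph{Step 2.} Take $q^8$ classes and append the $M=q^9$ vectors
$$
\zeta_j=\pm av_F+\tfrac12\theta e,\qquad a=\sqrt{1-\theta^2/4},
$$
using the plus sign for half of the classes and the minus sign for the rest. Their sum is $M\theta e/2$. The reading $o_j=\pm ao_F+o^*/2$ of $\zeta_j$ has absolute value less than $1$. So Lemma \ref{lem:old} applies each time, and no label is lost.

\emph{Step 3.} For the indices of Step 2, the form $\xi_j=(s_j-\pi o_j)/(1-\pi)$ is also a reading of $\zeta_j$. Conditionally on the state before Step 2, the values $\xi_j$ are independent, have mean zero, and lie in $[-2,2]$. Let $\bar\xi$ be their average. We discard the states with $|\bar\xi|>q^{-4}$. By Hoeffding's inequality, the label is lost with probability at most $2\exp(-q/8)$. Now $2\bar\xi/\theta$ is a reading of $e$ with absolute value at most $2q^{-7/2}$.

There are enough classes, since $4q^2(q^8+1)+q^2+1\le q^{11}$. At the end of the stage, each $v_F\in H_{2q}$ has a reading bounded by $\sqrt{2q}\cdot2q^{-7/2}\le1/(16q^2)$. This is \eqref{eq:inv} for $2q$. The probability that the label is ever lost is at most
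$$
\sum_{q=q_0,2q_0,\dots}16q^2\exp(-q/8)<\frac12.
$$

In stage $q$, the coefficient of $e$ never exceeds $\sqrt{2/q}$. So two vectors of this stage have scalar product at most $13/q$ in absolute value, where the initial vectors count as part of stage $q_0$. For vectors from stages $q$ and $2q$ the bound is $1/q$. All other pairs are orthogonal. Thus all these scalar products are smaller than $\mu$ in absolute value.

We stop after a stage by which at least $p$ vectors have been chosen. The equations with indices $k\le p$ involve only $t$, the first $p$ entries of $g$ and $s$, and the projection of $\nu$ to $E_p$. They form a limit system over $\zeta_1,\dots,\zeta_p$, in which the first $p$ entries of every surviving label form a regular label. These truncated labels have total probability at least $1/2$. For $\pi=1/3$ there are at least $\frac123^{p-r-1}$ of them. For $\pi=0$, at least $\frac122^{p-r-1}$ of them have no zeros. Proposition \ref{prop:real} finishes the proof.
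\end{proof}

\section{Combinatorics of dense sets of binary words}\label{sec:comb}

We use three standard facts.

\begin{itemize}
\item[(F1)] Let $W\subset\{-1,1\}^p$ have $2^{p-2k}$ elements. Then in all but at most $12k$ coordinates, both signs have frequency at least $1/4$ in $W$. This follows from subadditivity of entropy, since every other coordinate has entropy below $5/6$ of a bit.
\item[(F2)] On a space of dimension at most $r$, where $1\le r\le h$, any $h$ affine functions take at most $\sum_{i\le r}2^i\binom hi\le(2eh/r)^r$ sign vectors in $\{-1,0,1\}^h$.
\item[(F3)] Let $W\subset\{-1,1\}^p$ have density $\alpha$. Let $s,s'$ be uniform random words such that the pairs $(s_j,s_j')$ are independent and have correlation $\varrho$. Then both words lie in $W$ with probability at most $\alpha^{2/(1+|\varrho|)}$. This follows from Bonami's hypercontractive inequality, see \cite[Chapter 9]{OD}.
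\end{itemize}

The first lemma lets us work in a dimension that does not depend on $p$.

\begin{lem}\label{lem:sample}
Let $k\ge20$ and $n=16k$. Given $2^k$ subsets of $\{-1,1\}^p$ of size $2^{p-2k}$, there is a map $\Phi:\mathbb R^n\to\mathbb R^p$ of the form $(\Phi x)_j=\pm x_{i(j)}$ such that $\Phi(\{-1,1\}^n)$ meets at least $2^{0.6k}$ of them.
\end{lem}

\begin{proof}
Choose all signs and indices $i(j)$ independently and uniformly. For $x,x'\in\{-1,1\}^n$, the words $\Phi x$ and $\Phi x'$ are as in (F3), with $\varrho=\langle x,x'\rangle/n$. Fix one of the sets, put $\alpha=2^{-2k}$, and let $Y$ count the words $x$ mapped into it. Then $\mathbb EY=2^n\alpha$. We have $2/(1+|\varrho|)\ge2-2|\varrho|$, and $\mathbb E\exp(a\varrho)\le\exp(a^2/(2n))$ for independent uniform $x,x'$. Hence
$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb E\,\alpha^{-2|\varrho|}\le2\exp\Big(\frac{2\ln^2\alpha}n\Big)\le2^{1+0.35k}\le2^{0.4k}.
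$$
By the Cauchy--Schwarz inequality, $Y>0$ with probability at least $2^{-0.4k}$. It remains to sum over the sets.
\end{proof}

The second lemma is a pigeonhole argument of the kind used for Siegel's lemma. For a single linear form it resembles a lemma of Goemans on geometrically decreasing sums, see \cite{Ra}.

\begin{lem}\label{lem:pig}
Let $w_1,\dots,w_r\in\{-4,\dots,4\}^N$. Let $\varphi_1,\dots,\varphi_r$ be linear forms such that $\varphi_i(w_i)\ne0$, and $|\varphi_i(w_i)|>40N^2|\varphi_i(w_l)|$ whenever $l>i$. Then $r<2N$.
\end{lem}

\begin{proof}
Otherwise we may take $r=2N$. Consider the sums $\sum a_iw_i$ with integers $0\le a_i<20N$. They are distinct, as we see by applying $\varphi_i$ for the first index $i$ at which two sequences of coefficients differ. So there are $(400N^2)^N$ of them. But each coordinate of such a sum takes at most $320N^2$ values, a contradiction.
\end{proof}

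\section{The number of orthants}\label{sec:max}

\begin{thm}\label{th:upper}
There are absolute constants $k_0$ and $c_0>0$ such that $V_\mu(p)<2^{p-k}$ for every integer $k$ with $k_0\le k\le c_0\min(p,\mu^{-2})$.
\end{thm}

Throughout this section, $k_0$ is sufficiently large, $c_0$ is sufficiently small, and $n=16k$. We suppose that a lasso solution, for normalized data with correlations in $[-\mu,\mu]$, meets $2^{p-k}$ open orthants. We choose one \emph{point} $(t,\gamma,s)$ of the solution in each of them. We order the points by time and cut them into $2^k$ \emph{windows}, each of $2^{p-2k}$ consecutive points.

We will find exponentially many points, far apart in the sense of $d$, whose vectors $\gamma$ are concentrated on a common set of $O(k)$ coordinates. Small correlations leave too little room for them.

\begin{lem}\label{lem:window}
Suppose that $d\le D$ for all pairs of points in a window $W$. Then there is a set $S_W$ of at most $12k$ coordinates such that $\sum_{j\notin S_W}|\gamma_j|\le2D$ at every point of $W$. Moreover, $D\ge1/2$.
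\end{lem}

\begin{proof}
Let $S_W$ be the set of exceptional coordinates in (F1). The first claim follows by averaging \eqref{eq:d} over the second point.

Suppose that $D<1/2$. Since $|K_{ij}|\le1$, equation \eqref{eq:kkt} shows that at every point of $W$, the word $s$ is the sign vector of $tb-\sum_{j\in S_W}\gamma_jKe_j$. These vectors lie in a fixed subspace of dimension at most $13k$. By (F2), $2^{p-2k}\le(2ep/(13k))^{13k}$. This is false for small $c_0$.
\end{proof}

Fix the map $\Phi$ given by Lemma \ref{lem:sample} for the sets of words $s$ in the windows.

\begin{lem}\label{lem:far}
There are $D\ge1/2$ and a set $G$ of at least $2^{k/2}$ points with the following properties. At each point of $G$, we have $s=\Phi x$ for some $x\in\{-1,1\}^n$, and the sum of all but the $n$ largest $|\gamma_j|$ is at most $2D$. Any two points of $G$ satisfy $d\ge n^7D$.
\end{lem}

\begin{proof}
From each of at least $2^{0.6k}$ windows, select one point with $s=\Phi x$, and fix such an $x$. Put $v_i=X^{-1}\Phi e_i$ and $P'=\sum_i[-v_i,v_i]\subset P$. Let $u'$ and $d'$ be defined as in Section \ref{sec:geom}, with $P'$ in place of $P$. At a selected point, $u=\sum_ix_iv_i$ belongs to $P'$. So $u'=u$ and $d'=d$ at the selected times.

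The times $t$ at which $u'(t)$ equals a given selected $u$ are those with $x_i\langle ty-u,v_i\rangle\ge0$ for all $i$. They form a closed interval, and the intervals of different selected points are disjoint. So each interval, except possibly the first, has a left endpoint
$$
\tau=\langle u,v_i\rangle/\langle y,v_i\rangle
$$
for some $i$. Keep the points with the most common $i$, and number them $1,\dots,M$ in order of time. Then $M\ge2^{0.6k}/(2n)$ and $\tau_a\le t_a<\tau_{a+1}$. Both $u$ and $\tau$ are now linear functions of $x$. Hence $d'(\tau_a,\tau_{a'})=Q(x^a-x^{a'})$ for one quadratic form $Q$.

For $1\le l\le M/4$, put $D_l=d'(\tau_{4l-3},\tau_{4l})$. The window of the point $4l-2$ lies between the times $t_{4l-3}$ and $t_{4l-1}$. By Lemma \ref{lem:rev} for $d$ and for $d'$, all pairs in this window satisfy $d\le D_l$. In particular, $D_l\ge1/2$.

Each $D_l$ is the value of one fixed linear form at a vector in $\{-4,0,4\}^{n^2}$. Cover the numbers $D_l$ by intervals $[D/(40n^4),D]$, each time taking for $D$ the largest number not yet covered. By Lemma \ref{lem:pig} with $N=n^2$, fewer than $2n^2$ intervals are used. Fix one that covers $D_l$ for the most indices $l$. Among these indices, listed in increasing order, retain every $n^6$-th. Let $G$ consist of the corresponding points $4l-2$.

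We have lost only a factor polynomial in $k$, so $|G|\ge2^{k/2}$. The bound on the $|\gamma_j|$ follows from Lemma \ref{lem:window}. Between any two points of $G$ lie at least $n^6-1$ disjoint intervals $[\tau_{4l-3},\tau_{4l}]$ with $D_l\ge D/(40n^4)$. Lemma \ref{lem:rev} gives $d\ge(n^6-1)^2D/(40n^4)\ge n^7D$.
\end{proof}

\begin{lem}\label{lem:common}
There are a subset $G'\subset G$ with $|G'|\ge2^{k/4}$, and a set $S$ of $400n$ coordinates, such that $\sum_{j\notin S}|\gamma_j|\le n^4D$ at every point of $G'$.
\end{lem}

\begin{proof}
Call a coordinate $j$ \emph{large} at a point if $|\gamma_j|>2D$. At each point of $G$, at most $n$ coordinates are large. Call $j$ \emph{frequent} in a subset of $G$ if it is large at more than $1/200$ of its points. Each subset has at most $200n$ frequent coordinates.

Let $S_0$ be the set of coordinates frequent in $G$, and let $\hat\beta=K^{-1}b$. Choose $j_0\notin S_0$ with the largest $|\hat\beta_{j_0}|$. Let $G_1$ be the set of points of $G$ at which $j_0$ is not large. For $j\notin S_0$ put
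$$
\varphi_j=\gamma_j-(\hat\beta_j/\hat\beta_{j_0})\gamma_{j_0},
$$
where $0/0$ means $0$. Since $\gamma=t\hat\beta-K^{-1}\Phi x$, the time cancels, and $\varphi_j$ is a linear form in $x$. On $G_1$ we have $|\varphi_j-\gamma_j|\le2D$.

Given $G_i$, look for a coordinate $j\notin S_0$ that is not frequent in $G_i$, but has $|\gamma_j|>200n^2D$ at some point of $G_i$. If there is one, let $w_i$ be the word $x$ of that point, and let $G_{i+1}$ be the set of points of $G_i$ at which $j$ is not large. Then $|\varphi_j(w_i)|>160n^2D$, while $|\varphi_j|\le4D$ on $G_{i+1}$. By Lemma \ref{lem:pig} with $N=n$, the process stops after fewer than $2n$ steps. The final set $G'$ satisfies
$$
|G'|\ge(199/200)^{32k}|G|\ge2^{k/4}.
$$

Take any set $S$ of size $400n$ that contains $S_0$ and the coordinates frequent in $G'$. At every point of $G'$, each $|\gamma_j|$ with $j\notin S$ is at most $200n^2D$. So their sum is at most $n\cdot200n^2D+2D\le n^4D$.
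\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $K_S$ be the principal submatrix of $K$ on $S$. By \eqref{eq:kkt}, at every point of $G'$,
$$
K_S\gamma_S=tb_S+w,\qquad\|w\|_\infty\le1+n^4D\le2n^4D.
$$
The squares of the entries of $K_S-I$ sum to at most $\mu^2|S|^2$. So at most $4\mu^2|S|^2$ eigenvalues of $K_S$ are below $1/2$. Let $U$ be the span of their eigenvectors. Let $J$ be the inverse of $K_S$ on $U^\perp$, extended by zero on $U$. Then $\|J\|\le2$, and
$$
\gamma_S=v+Jw,\qquad v\in U+\mathbb RJb_S,\qquad\|Jw\|\le4\sqrt{400n}\,n^4D\le n^5D.
$$

To each point of $G'$, assign the signs of the $800n$ numbers $v_j\pm n^5D$, $j\in S$. Suppose that two points receive the same signs. For each $j\in S$, either their $\gamma_j$ have the same sign, or $|\gamma_j|\le2n^5D$ at both. Then \eqref{eq:d} gives
$$
d\le2\,(400n\cdot4n^5D+2n^4D)<n^7D,
$$
contrary to Lemma \ref{lem:far}. So the points receive distinct sign vectors, and (F2) yields
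$$
2^{k/4}\le(1600\,en/r)^r,\qquad r=\lfloor4\mu^2(400n)^2\rfloor+1.
$$
Here $r/k\le4\cdot6400^2c_0+1/k_0$ is as small as we wish, and $n=16k$. The right side is then less than $2^{k/4}$. This contradiction proves the theorem.
\end{proof}

\section{Total complexity}\label{sec:total}

\begin{thm}\label{th:main}
There are absolute constants $c,C>0$ such that for all $p\ge2$ and $p^{-1/2}\le\mu\le1$,
$$
3^{p-C/\mu^2}\le N_\mu(p)\le3^{p-c/\mu^2},\qquad
2^{p-C/\mu^2}\le V_\mu(p)\le2^{p-c/\mu^2}.
$$
\end{thm}

\begin{proof}
Theorem \ref{th:lower} gives the lower bounds with $C=2^{19}$.

For the upper bounds, put $k=\lfloor c_0/(2\mu^2)\rfloor$, so that $k\le c_0p/2$. First let $\mu$ be below a small absolute constant. Then $k\ge k_0$, and Theorem \ref{th:upper} gives $V_\mu(p)<2^{p-k}$.

By \eqref{eq:kkt}, a label with support $T$ is the label of an open orthant met by the lasso for $(K_T,b_T)$. These data are again normalized, with correlations in $[-\mu,\mu]$. If $|T|\ge p/2$, there are therefore fewer than $2^{|T|-k}$ such labels. By Hoeffding's inequality, at most $3^p\exp(-p/18)$ labels have support of size less than $p/2$. Thus
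$$
N_\mu(p)\le3^p\big(2^{-k}+\exp(-p/18)\big).
$$
Since $p\ge\mu^{-2}$, this proves the claim for small $\mu$.

For the remaining $\mu$, the quantity $1/\mu^2$ is bounded. After decreasing $c$, the claim follows from the bounds $(3^p+1)/2$ and $2^{p-1}$ of \cite{MY}.
\end{proof}

Since $N_\mu(p)$ is nondecreasing in $\mu$, we obtain two thresholds.

\begin{cor}
Let $\mu_p\in(0,1]$ be any sequence.
\begin{itemize}
\item[(i)] $N_{\mu_p}(p)=\Theta(3^p)$ if and only if $\mu_p$ is bounded away from zero.
\item[(ii)] $N_{\mu_p}(p)=3^{p-o(p)}$ if and only if $\mu_p\sqrt p\to\infty$.
\end{itemize}
The same holds for $V_{\mu_p}(p)$, with $2$ in place of $3$.
\end{cor}

By Proposition \ref{prop:non}(a), the worst case without normalization is $(3^p+1)/2$ for every $\mu>0$. So in the range of Theorem \ref{th:main}, normalization divides the worst case by a factor between $\frac123^{c/\mu^2}$ and $3^{C/\mu^2}$.

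Three questions remain.

\begin{itemize}
\item[(Q1)] Does $N_\mu(p)/3^p$ converge as $p\to\infty$, for fixed $\mu$? What is the limit for $\mu=1$?
\item[(Q2)] Does $\mu^2\big(p-\log_3N_\mu(p)\big)$ converge when $\mu\to0$ and $\mu\sqrt p\to\infty$?
\item[(Q3)] Can a positive proportion of all labels occur if every entry of the design matrix is $\pm1$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{DV} DeVore, R. A. (2007) Deterministic constructions of compressed sensing matrices, \emph{Journal of Complexity}, \textbf{23}, 918--925.

\bibitem{DT} Donoho, D. L., Tsaig, Y. (2008) Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse, \emph{IEEE Transactions on Information Theory}, \textbf{54}, 4789--4812.

\bibitem{DG} Dragovi\'c, V., Gaji\'c, B. (2024) Complexity of Lasso with Normalized Data, Geometry and Combinatorics, arXiv:2407.08058.

\bibitem{Du} Duan, J., Soussen, C., Brie, D., Idier, J., Wang, Y.-P. (2011) A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem, arXiv:1104.3792.

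\bibitem{GJM} G\"artner, B., Jaggi, M., Maria, C. (2012) An exponential lower bound on the complexity of regularization paths, \emph{Journal of Computational Geometry}, \textbf{3}, 168--195.

\bibitem{KM} Klee, V., Minty, G. J. (1972) How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 159--175.

\bibitem{LS} Li, Y., Singer, Y. (2018) The Well Tempered Lasso, arXiv:1806.03190.

\bibitem{MY} Mairal, J., Yu, B. (2012) Complexity analysis of the Lasso regularization path, \emph{Proceedings of the 29th International Conference on Machine Learning}.

\bibitem{OD} O'Donnell, R. (2014) \emph{Analysis of Boolean Functions}, Cambridge University Press.

\bibitem{OPT} Osborne, M. R., Presnell, B., Turlach, B. A. (2000) On the LASSO and its dual, \emph{Journal of Computational and Graphical Statistics}, \textbf{9}, 319--337.

\bibitem{Ra} Radzik, T. (1998) Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, Vol.~1, Kluwer, 429--478.

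\bibitem{Sh} Sharma, D. (2026) Computational Complexity of Data-Driven Configuration for Integer Programming, Clustering, and Learning Algorithms, arXiv:2611.41887.

\bibitem{Tib} Tibshirani, R. (1996) Regression shrinkage and selection via the lasso, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{58}, 267--288.

\end{thebibliography}
\end{document}
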